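\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\hil{\mathcal{H}_k}
\def\X{\mathcal{X}}
\def\D{\mathcal{D}}
\def\U{\mathcal{U}}
\def\B{\mathcal{B}}
\def\V{\mathcal{V}}
\def\Pol{\mathcal{P}}
\def\Ko{\mathscr{K}}
\def\iu{\mathrm{i}}
\def\Lap{\varLambda_{\mathrm{ap}}}

\title{Perron-Frobenius Operators of Nonlinear Dynamical Systems\\ Have No Resolvent in the Gaussian RKHS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transfer operators in reproducing kernel Hilbert spaces (RKHSs) are widely used to study nonlinear dynamics by spectral methods. These operators are often unbounded, and the shift-invert Arnoldi method deals with this by working with a resolvent. In this paper, we prove that for the Gaussian kernel a nonlinear system has no resolvent. Consider $x_{t+1}=h(x_t)+\xi_t$ in any dimension, where $h$ is an arbitrary Borel map and the noise is, for example, zero, sub-Gaussian, Laplace or Cauchy. Unless $h$ is an invertible affine map, every extension of the Perron-Frobenius operator has the whole complex plane as its spectrum. Without noise, the same holds for a general class of translation-invariant kernels that are entire of finite order. For these kernels and completely arbitrary noise, every number of modulus at least one is an approximate eigenvalue. We also settle the affine case for the Gaussian kernel and Gaussian noise: the closure of the operator has a resolvent exactly when it is bounded or has a bounded inverse. The main step is an algebraization argument that turns a single resolvent estimate into polynomial growth of $h$.
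\end{abstract}

\section{Introduction}\label{sec:intro}

A nonlinear dynamical system acts linearly on observables and on distributions, through the Koopman and Perron-Frobenius operators. Realizing these operators in an RKHS makes them computable from data \citep{kawahara16,klus20}. The purpose of this linearization is to use spectral theory, and the Gaussian kernel is a standard choice for it.

However, for this kernel, a system without noise has a bounded transfer operator only if it is affine \citep{iis22,gonzalez21,colbrook26}. \citet{hashimoto20} proposed a way around this difficulty. They defined the Perron-Frobenius operator $K$ of a system with additive noise, allowed it to be unbounded, and applied the Arnoldi method to $(\gamma I-K)^{-1}$. Their analysis assumes that the spectrum of $K$ is not all of $\C$. This is far weaker than boundedness, and it holds for the usual elliptic differential operators. It is also the least that any use of resolvents or Riesz projections requires. To our knowledge, it has not been determined which systems satisfy it.

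In this paper, we show that only affine systems do. For the Gaussian kernel and the usual noise distributions, a single resolvent point of any extension of $K$ forces the dynamics to be affine (Theorem~\ref{th:main}). We assume nothing about the smoothness, growth, invertibility or periodic points of the dynamics. For Gaussian noise we obtain a necessary and sufficient condition (Theorem~\ref{th:affine}). Thus, for this kernel, the spectrum is the same set for all nonlinear systems.

The known rigidity theorems use that the Koopman operator is defined on the whole RKHS. A resolvent point tells us much less about its domain, namely that the domain and the range together span the space. From this we extract many entire functions in the domain with controlled growth. A dimension count then gives an approximate algebraic equation for high powers of the components of $h$, and in the limit $h$ is a polynomial. A separate argument at real infinity excludes polynomials of degree at least two.

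Section~\ref{sec:background} fixes the setting and Section~\ref{sec:results} states the results. The main theorem is proved in Section~\ref{sec:proof} and affine systems are treated in Section~\ref{sec:affine}. Section~\ref{sec:related} relates the results to earlier work and to numerical methods, and Section~\ref{sec:conclusion} lists what remains open. The proofs of Lemmas~\ref{le:basic} and~\ref{le:poly} and of Proposition~\ref{prop:regular} are in Appendix~\ref{ap:proofs}.

\paragraph{Notations}
Matrices are written in bold, and $|\cdot|$ is the Euclidean norm. The letters $C$ and $c$ stand for positive constants that may change from line to line. They never depend on the integer $n$, and estimates involving $n$ are meant for all sufficiently large $n$ unless stated otherwise. We abbreviate plurisubharmonic to psh. Table~\ref{tab1} collects the recurring symbols.

\begin{table}[t]
\centering
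\caption{Recurring symbols}\label{tab1}\medskip
\begin{tabular}{|c|l|}
\hline
$\rho$, $\hat\rho$ & The law of the noise, and $\hat\rho(\omega)=\int e^{\iu\omega\cdot y}\,d\rho(y)$\\
$w$, $\|\cdot\|_w$ & The spectral density of the kernel, and the norm of $L^2(w(\omega)\,d\omega)$\\
$\hil$, $\|\cdot\|_k$, $\phi$ & The RKHS, its norm, and the feature map $\phi(x)=k(x,\cdot)$\\
$K$, $\Ko$ & The Perron-Frobenius operator and its adjoint\\
$\D$, $\|\cdot\|_\D$ & The domain of $\Ko$, and $\|f\|_\D^2=\|f\|_k^2+\|\Ko f\|_k^2$\\
$\Pol_n$ & The complex polynomials of degree at most $n$ in $d$ variables\\
$\|p\|_{\mathrm c}$ & The $\ell^2$ norm of the coefficients of a polynomial $p$\\
$\pi_nf$ & The Taylor polynomial of degree $n$ of $f$ at $0$\\
\hline
\end{tabular}
\end{table}

\section{Background}\label{sec:background}

\subsection{Kernels and transfer operators}

Let $\X\subseteq\R^d$ be a Borel set with nonempty interior, and consider the system
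\begin{equation}\label{model}
x_{t+1}=h(x_t)+\xi_t .
\end{equation}
Here $h\colon\X\to\R^d$ is a Borel map and the $\xi_t$ are i.i.d.\ with law $\rho$. We require $h(x)+\xi_t\in\X$ almost surely for each $x\in\X$. This covers arbitrary noise on $\X=\R^d$, and deterministic systems ($\rho=\delta_0$) on invariant domains.

Throughout the paper, the kernel has the form
\begin{equation}\label{kernel}
k(x,y)=\int_{\R^d}e^{\iu\omega\cdot(x-y)}w(\omega)\,d\omega,\qquad 0\le w(\omega)\le Ce^{-|\omega|^{1+\epsilon}},
\end{equation}
where $\epsilon>0$, and $w$ is even and bounded below by a positive constant near $0$. Gaussian kernels and the sinc kernel are examples. After a linear change of variables, the Gaussian kernel is $e^{-|x-y|^2/2}$ and $w$ is the standard normal density. We always use this normalization.

The RKHS $\hil$ consists of the functions
\[
f(x)=\int e^{\iu\omega\cdot x}\tilde f(\omega)w(\omega)\,d\omega,\qquad \|f\|_k=\|\tilde f\|_w<\infty .
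\]
They are entire, so they are determined by their restrictions to $\X$. Hence $\hil$ is also the RKHS of $k$ on $\X$. The noise acts on it by
\[
Tf(x):=\int f(x+y)\,d\rho(y),\qquad\text{that is,}\qquad \widetilde{Tf}=\hat\rho\,\tilde f .
\]

\begin{defin}
The Perron-Frobenius operator $K$ of system~\eqref{model} is the linear operator with domain $\operatorname{Span}\{\phi(x)\mid x\in\X\}$ given by
\[
K\phi(x):=\int\phi(h(x)+y)\,d\rho(y)=T^*\phi(h(x)).
\]
\end{defin}

The vectors $\phi(x)$ are linearly independent and their span is dense, so $K$ is well defined and densely defined. The operator of \citet{hashimoto20}, which acts on kernel mean embeddings of all finite measures, is an extension of $K$. Since $\langle f,K\phi(x)\rangle_k=Tf(h(x))$, the adjoint $\Ko:=K^*$ is the Koopman operator. Its domain $\D$ consists of those $f\in\hil$ for which $(Tf)\circ h$ is the restriction to $\X$ of an element of $\hil$, and that element is $\Ko f$.

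We need the following two lemmas about $\hil$ and $T$.

\begin{lemma}\label{le:basic}
There are $\kappa\ge1$, $c_0\in(0,1)$ and $r_0>0$ with the following properties.
\begin{enumerate}
\item[(i)] The operator $T$ is a contraction. Real translations are unitary and commute with $T$. On $\R^d$, each $f\in\hil$ vanishes at infinity and satisfies $\|f\|_\infty+\|\nabla f\|_\infty+\|f\|_{L^2}\le C\|f\|_k$.
\item[(ii)] We have $|f(z)|\le Ce^{|z|^\kappa}\|f\|_k$ on $\C^d$ and $\|\pi_nf\|_{\mathrm c}\le C\|f\|_k$. For each compact $\mathcal E\subset\C^d$ and $n\ge n_0(\mathcal E)$, we have $\sup_{\mathcal E}|f-\pi_nf|\le n^{-c_0n}\|f\|_k$.
\item[(iii)] Each $F\in L^2(\R^d)$ with frequencies in $\{|\omega|\le r_0\}$ equals $Tu$ for some $u\in\hil$ that depends linearly on $F$ and satisfies $\|u\|_k\le C\|F\|_{L^2}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{le:poly}
For each compact $\mathcal E\subset\C^d$ there are linear maps $J_n\colon\Pol_n\to\hil$ such that
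\[
\|J_np\|_k\le n^{Cn}\|p\|_{\mathrm c},\qquad \sup_{\mathcal E}|TJ_np-p|\le n^{-2n}\|p\|_{\mathrm c}.
\]
In particular, $T\hil$ is dense in the space of entire functions for locally uniform convergence.
\end{lemma}

\subsection{Spectra of unbounded operators}

The spectrum $\varLambda(A)$ of an operator $A$ is the set of $\gamma\in\C$ for which $\gamma I-A$ has no bounded, everywhere defined inverse. The approximate point spectrum $\Lap(A)$ is the set of $\gamma$ for which $\|(\gamma I-A)v\|$ is arbitrarily small for suitable unit vectors $v$ in the domain. It is contained in the spectrum of every extension of $A$. An operator with $\varLambda(A)\ne\C$ is closed. A densely defined operator is closable if and only if its adjoint is densely defined.

\begin{lemma}\label{le:right}
If $\|(\gamma I-K)v\|_k\ge c\|v\|_k$ on the domain of $K$, then there is a linear map $R\colon\hil\to\D$ such that
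\begin{equation}\label{right}
u=\bar\gamma Ru-\Ko Ru,\qquad \|Ru\|_k\le c^{-1}\|u\|_k,\qquad\|Ru\|_\D\le C\|u\|_k .
\end{equation}
\end{lemma}
\begin{proof}
The functional $(\gamma I-K)v\mapsto\langle v,u\rangle_k$ has norm at most $c^{-1}\|u\|_k$. Let $Ru$ be the vector that represents it in the closure of the range of $\gamma I-K$. The identity $\langle(\gamma I-K)v,Ru\rangle_k=\langle v,u\rangle_k$ says that $Ru\in\D$ and $\bar\gamma Ru-\Ko Ru=u$. The last estimate follows from the first two relations.
\end{proof}

\subsection{Plurisubharmonic functions}

We use the following classical facts \citep{hormander94,ransford95}.
\begin{enumerate}
\item[(P1)] Consider a sequence of psh functions on a connected open set, with the constant $-\infty$ allowed, that is eventually uniformly bounded above on each compact set. Either it tends to $-\infty$ locally uniformly, or a subsequence converges in $L^1_{\mathrm{loc}}$ and almost everywhere to a psh function $\not\equiv-\infty$.
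\item[(P2)] A subharmonic function $\not\equiv-\infty$ on $\C$ equals $-\infty$ only on a set of one-dimensional Hausdorff measure zero.
\item[(P3)] (Two-constants theorem.) Let $\varOmega$ be an open annulus with a closed disc $\varDelta$ inside it removed, and let $\mathcal E\subset\varOmega$ be compact. There is $\theta>0$ with the following property. If $s$ is subharmonic near $\overline\varOmega$, $s\le a$ on $\overline\varOmega$, and $s\le a-t$ on $\partial\varDelta$ with $t\ge0$, then $s\le a-\theta t$ on $\mathcal E$.
\item[(P4)] (Bernstein-Walsh inequality.) For a cube $\mathcal Q\subset\R^d$, each $p\in\Pol_n$ satisfies $|p(z)|\le (C(1+|z|))^n\sup_{\mathcal Q}|p|$ on $\C^d$.
\end{enumerate}

\section{Spectra of Perron-Frobenius Operators in RKHSs}\label{sec:results}

For shifts inside the unit disc, we need a condition on the noise. It says that multiplying by $\hat\rho$ raises the effective degree of a polynomial by at most a constant factor.

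\begin{defin}\label{def:regular}
The noise is \emph{regular} for $k$ if for each $\delta>0$ there is $M\in\mathbb N$ such that
\[
\inf_{q\in\Pol_{Mn}}\|p\hat\rho-q\|_w\le\delta\|p\hat\rho\|_w\qquad\text{for all }n\ge1\text{ and }p\in\Pol_n .
\]
\end{defin}

\begin{prop}\label{prop:regular}
Zero noise is regular for every kernel~\eqref{kernel}. For the Gaussian kernel, the noise is also regular in each of the following cases.
\begin{enumerate}
\item[(i)] It is sub-Gaussian, that is, $\int e^{c|y|^2}d\rho(y)<\infty$ for some $c>0$. This includes all bounded noise and all Gaussian noise, degenerate or not.
\item[(ii)] The function $\hat\rho$ is locally Lipschitz and $|\nabla\hat\rho|\le C|\hat\rho|$ almost everywhere. This includes Laplace and Cauchy noise.
\end{enumerate}
\end{prop}

Our main result is the following.

\begin{theorem}\label{th:main}
Let $k$ be as in Eq.~\eqref{kernel}, and assume that $h$ is not the restriction of an invertible affine map.
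\begin{enumerate}
\item[(a)] If the noise is regular, then every extension of $K$ has spectrum $\C$.
\item[(b)] If the noise is regular, and either $K$ is closable or $h$ extends to an entire map, then $\Lap(K)=\C$.
\item[(c)] For arbitrary noise, $\Lap(K)$ contains every $\gamma$ with $|\gamma|\ge1$.
\end{enumerate}
\end{theorem}

In the Gaussian case, we can also say which affine maps have a resolvent.

\begin{theorem}\label{th:affine}
Let $k(x,y)=e^{-|x-y|^2/2}$ and $\rho=\mathcal N(0,\mathbf\Sigma)$, where $\mathbf\Sigma$ is positive semidefinite and may be zero. The following conditions are equivalent.
\begin{enumerate}
\item[(i)] $K$ is closable and $\varLambda(\overline K)\neq\C$.
\item[(ii)] $K$ is closable, and $\overline K$ is bounded or has a bounded, everywhere defined inverse.
\item[(iii)] $h(x)=\mathbf Ax+b$ with $\mathbf A$ invertible, and $\mathbf Q:=\mathbf A\mathbf A^\top-\mathbf I-2\mathbf\Sigma$ is negative semidefinite or positive semidefinite.
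\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:closable}
Theorem~\ref{th:main} is not explained by a failure of closability. Take the Gaussian kernel on $\R^2$ and zero noise, and let $h$ rotate $x$ about the origin by the angle $x_1$. The space $\hil$ is $e^{-z\cdot z/2}$ times the Fock space, and the functions $f=p\,e^{-z\cdot z/2}$ with $p$ a polynomial are dense in it. Since $h(z)\cdot h(z)=z\cdot z$ and $p\circ h$ has exponential type, $f\circ h\in\hil$. Hence $K$ is closable, although $h$ is not affine.
\end{remark}

\begin{remark}
We cannot take $\epsilon=0$ in Eq.~\eqref{kernel}. For $d=1$ and $w=e^{-|\omega|}$, the space $\hil$ is the Hardy space of the strip $|\operatorname{Im}z|<1/2$. The map $h(z)=z/2+(\sin z)/10$ sends this strip into $|\operatorname{Im}z|<1/3$ and differs from $z/2$ by a bounded amount there. By the sub-mean value inequality for $|f|^2$, the operator $f\mapsto f\circ h$ is bounded.
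\end{remark}

\section{Affine Rigidity from a Single Resolvent Point}\label{sec:proof}

Part (a) of Theorem~\ref{th:main} follows from part (b). Indeed, an extension with a resolvent point $\gamma$ is closed, so $K$ is closable and $\gamma\notin\Lap(K)$.

For parts (b) and (c), we fix $\gamma\notin\Lap(K)$ and the map $R$ of Lemma~\ref{le:right}, and we show that $h$ is an invertible affine map. Subsections~\ref{sec:cont}--\ref{sec:alg} show that $h$ is a polynomial under the assumptions of (b). Subsection~\ref{sec:outside} does the same when $|\gamma|\ge1$, as in (c). Subsection~\ref{sec:real} completes both proofs.

\subsection{Holomorphic continuation of the dynamics}\label{sec:cont}

\begin{prop}\label{prop:cont}
Assume that $K$ is closable. Then $T\D$ is dense in the space of entire functions. Moreover, there are a connected open set $\U\subseteq\C^d$ that meets $\X$ and a holomorphic map $\tilde h\colon\U\to\C^d$, equal to $h$ on $\U\cap\X$, such that
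\begin{equation}\label{intertwine}
\Ko f=(Tf)\circ\tilde h\quad\text{on }\U\qquad(f\in\D),
\end{equation}
and $|\tilde h(z)|\to\infty$ as $z$ tends to any point of $\partial\U$.
\end{prop}
\begin{proof}
Since $\D$ is dense in $\hil$, the first assertion follows from Lemmas~\ref{le:basic} and~\ref{le:poly}. Consider the closed set
\[
\varGamma:=\{(z,y)\in\C^d\times\C^d\mid \Ko f(z)=Tf(y)\text{ for all }f\in\D\}.
\]
It contains the graph of $h$. As $T\D$ separates points, each $z$ has at most one $y$ with $(z,y)\in\varGamma$.

Let $(z_0,y_0)\in\varGamma$. By density, there are $f_1,\dots,f_d\in\D$ such that $F=(Tf_i)_i$ is biholomorphic on an open neighborhood $\mathcal Y$ of $y_0$. Put $G=(\Ko f_i)_i$, choose an open ball $\mathcal Z$ around $z_0$ with $G(\mathcal Z)\subseteq F(\mathcal Y)$, and let $\sigma=(F|_{\mathcal Y})^{-1}\circ G$. Inside the box $\mathcal Z\times\mathcal Y$, the set $\varGamma$ is the graph of $\sigma$ over the common zero set $\mathcal Z_0$ of the holomorphic functions $\Ko f-(Tf)\circ\sigma$, $f\in\D$. We call the box \emph{full} if $\mathcal Z_0=\mathcal Z$. Otherwise $\mathcal Z_0$ has empty interior and $\mathcal Z_0\cap\R^d$ is a null set of $\R^d$.

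Countably many boxes cover $\varGamma$, and $\X$ has positive measure. Hence some full box contains $(a,h(a))$ for some $a\in\X$. By the uniqueness of $y$, the maps $\sigma$ of all full boxes glue to a holomorphic map $\tilde h$ on the union of their balls, and $\tilde h$ agrees with $h$ at points of $\X$. Let $\U$ be the component of this union that contains $a$. Then Eq.~\eqref{intertwine} holds.

Suppose that $\U\ni z_j\to z_0$ and $\tilde h(z_j)\to y_0\in\C^d$. Then $(z_0,y_0)\in\varGamma$, and a box at this point contains an open piece of the graph of $\tilde h|_\U$. The box is therefore full, and $z_0\in\U$. This proves the last assertion.
\end{proof}

If $h$ is entire, then Eq.~\eqref{intertwine} holds with $\U=\C^d$ by the identity theorem. In both cases we write $h$ for $\tilde h$ from now on. After conjugating the system by a real translation, we may assume $0\in\U$.

\subsection{A large subspace of the domain}\label{sec:count}

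Fix a closed ball $\B=\{z\in\C^d\mid|z|\le r\}\subset\U$ with $0<r\le1$, and let $\|\cdot\|_\B$ be the norm of $L^2(\B)$. Let $N(n)$ be the number of singular values at least $n^{-n}$ of the map
\begin{equation}\label{pullback}
(\Pol_n,\|\cdot\|_{\mathrm c})\to L^2(\B),\qquad p\mapsto p\circ h .
\end{equation}
For large $n$ we have $1\le N(n)\le(n+1)^d$. We measure dimensions against $N(n)$, so that no assumption on the rank of $h$ is needed.

\begin{prop}\label{prop:large}
If the noise is regular, there are a constant $C_1$ and subspaces $\mathcal L_n\subseteq\D$ with $\dim\mathcal L_n\ge N(n)/2$ such that
\begin{equation}\label{large}
\|f\|_\D\le n^{C_1n}\|\Ko f\|_\B\qquad(f\in\mathcal L_n).
\end{equation}
\end{prop}
\begin{proof}
Define $A\colon\hil\to L^2(\B)$ by $Au=(Tu)\circ h$. This operator is compact by Lemma~\ref{le:basic}(ii), and $Af=\Ko f|_\B$ for $f\in\D$. Apply Lemma~\ref{le:poly} with $\mathcal E=h(\B)$. On a subspace of $\Pol_n$ of dimension $N(n)$, we get
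\[
\|AJ_np\|_\B\ge\tfrac12n^{-n}\|p\|_{\mathrm c}\ge n^{-Cn}\|J_np\|_k .
\]
Thus $J_n$ is injective on this subspace, and the first $N(n)$ singular values of $A$ are at least $n^{-Cn}$. Let $\V\subset\hil$ be the span of the corresponding right singular vectors, and let $\Pi$ be the orthogonal projection onto $\V$. Then
\begin{equation}\label{projA}
\|\Pi u\|_k\le n^{Cn}\|Au\|_\B\qquad(u\in\hil),
\end{equation}
and each unit vector of $\V$ has the form $A^*\psi$ with $\|\psi\|_\B\le n^{Cn}$.

We claim that for each $\delta\in(0,1)$ there is $C_\delta$ such that, for $g\in\hil$,
\begin{equation}\label{visible}
\|\Pi g\|_k\ge\delta\|g\|_k\quad\Longrightarrow\quad\|g\|_k\le n^{C_\delta n}\|g\|_\B .
\end{equation}
Let $g\neq0$ satisfy the hypothesis, and write $\Pi g/\|\Pi g\|_k=A^*\psi$ as above. The functional $\lambda(u)=\langle Au,\psi\rangle_\B$ has norm one, and $|\lambda(g)|\ge\delta\|g\|_k$. For a large fixed integer $M_1$, Lemma~\ref{le:basic}(ii) shows that
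\[
\lambda_1(u):=\langle(\pi_{M_1n}Tu)\circ h,\psi\rangle_\B
\]
satisfies $\|\lambda-\lambda_1\|\le\delta/4$. The functional $\lambda_1$ is a linear combination of the derivatives
\[
\partial^\alpha Tu(0)=\int(\iu\omega)^\alpha\hat\rho\,\tilde u\,w\,d\omega,\qquad|\alpha|\le M_1n .
\]
Hence $\lambda_1(u)=\int p\hat\rho\,\tilde u\,w\,d\omega$ for some $p\in\Pol_{M_1n}$, and $\|p\hat\rho\|_w=\|\lambda_1\|\le2$. By regularity there is $q\in\Pol_{M_2n}$, with $M_2$ independent of $n$, such that $\|p\hat\rho-q\|_w\le\delta/4$. The functional
\[
\lambda_2(u):=\int q\,\tilde u\,w\,d\omega=(q(-\iu\partial)u)(0)
\]
is within $\delta/2$ of $\lambda$. Therefore $|\lambda_2(g)|\ge\delta\|g\|_k/2$ and $\|q\|_w\le2$. Since $w$ is bounded below on a cube, expanding $q$ in Legendre polynomials on that cube gives $\|q\|_{\mathrm c}\le C^n$. The Cauchy estimates $|\partial^\alpha g(0)|\le\alpha!\,C^{1+|\alpha|}\|g\|_\B$ now give $|\lambda_2(g)|\le n^{Cn}\|g\|_\B$. This proves~\eqref{visible}.

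By Eq.~\eqref{right}, each $v\in\V$ satisfies
\[
v=\bar\gamma\,\Pi Rv-\Pi\Ko Rv .
\]
Let $\V_2$ be the span of the right singular vectors of $\Pi\Ko R|_\V$ with singular values at least $1/2$, and let $\V_1=\V\ominus\V_2$. Write $f=Rv$.

If $v\in\V_1$, then $|\gamma|\,\|\Pi f\|_k\ge\|v\|_k/2$. By Eqs.~\eqref{right} and~\eqref{projA},
\[
\|f\|_\D\le C\|v\|_k\le C\|\Pi f\|_k\le n^{Cn}\|\Ko f\|_\B .
\]
If $v\in\V_2$, then $\|\Pi\Ko f\|_k\ge\|v\|_k/2\ge\delta\|f\|_\D\ge\delta\|\Ko f\|_k$ for a fixed $\delta\in(0,1)$. By~\eqref{visible},
\[
\|f\|_\D\le\delta^{-1}\|\Ko f\|_k\le n^{Cn}\|\Ko f\|_\B .
\]
Since $R$ is injective, we can take for $\mathcal L_n$ whichever of $R\V_1$ and $R\V_2$ has the larger dimension.
\end{proof}

\subsection{Polynomial growth of the dynamics}\label{sec:alg}

We now use $\mathcal L_n$ to build an approximate algebraic equation for a high power of each component of $h$. Bounding the root of this equation by its coefficients gives the following estimate.

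\begin{prop}\label{prop:growth}
If the noise is regular, there is a psh function $\chi\not\equiv-\infty$ on $\C^d$ such that
\begin{equation}\label{growth}
\sum_{i=1}^d\log^+|h_i(z)|+\chi(z)\le C(1+\log^+|z|)\qquad(z\in\U).
\end{equation}
\end{prop}
\begin{proof}
It suffices to treat one component $h_i$ and add the resulting inequalities. Fix an integer $M$ with $c_0(M-1)\ge C_1+2$. There are infinitely many $n$ with
\begin{equation}\label{doubling}
N(Mn)\le M^{d+1}N(n),
\end{equation}
since otherwise $N(M^jn_0)\ge M^{j(d+1)}$ for some $n_0$ and all $j$, contradicting $N(n)\le(n+1)^d$. We consider only such $n$. Put $\ell=2M^{d+1}$ and $m=\lfloor n/\ell\rfloor$.

\emph{The auxiliary function.} To a tuple $(f_0,\dots,f_\ell)\in\mathcal L_n^{\ell+1}$ we associate, linearly, the polynomial
\[
p(y)=\sum_{j=0}^{\ell}y_i^{mj}\,(\pi_{(M-1)n}Tf_j)(y)\in\Pol_{Mn}.
\]
By~\eqref{doubling}, the space of tuples has dimension greater than $N(Mn)$. So there is a nonzero tuple for which $p$ is orthogonal to the first $N(Mn)$ right singular vectors of the map~\eqref{pullback} on $\Pol_{Mn}$. For this tuple,
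\[
\|p\circ h\|_\B\le(Mn)^{-Mn}\|p\|_{\mathrm c}.
\]
Let $g_j=\Ko f_j$. By~\eqref{large}, we can scale the tuple so that
\begin{equation}\label{normal}
\max_j\|g_j\|_\B=1,\qquad\text{and then}\qquad\max_j\|f_j\|_\D\le n^{C_1n}.
\end{equation}
Define the holomorphic function
\[
S_n:=\sum_{j=0}^{\ell}h_i^{mj}g_j=\sum_{j=0}^{\ell}h_i^{mj}\cdot(Tf_j)\circ h\qquad\text{on }\U .
\]
Lemma~\ref{le:basic}(ii) gives $\|p\|_{\mathrm c}\le Cn^{C_1n}$ and $\|S_n-p\circ h\|_\B\le C^nn^{-c_0(M-1)n}n^{C_1n}$. By the choice of $M$,
\begin{equation}\label{small}
\|S_n\|_\B\le n^{-n}.
\end{equation}

\emph{Growth of the coefficients.} By~\eqref{normal}, we have $|g_j|\le C$ for $|z|\le r/2$. By~\eqref{normal} and Lemma~\ref{le:basic}(ii), we have $|g_j|\le Ce^nn^{C_1n}$ for $|z|\le n^{1/\kappa}$. The logarithm of the ratio of these two radii is at least $\kappa^{-1}\log n$, while the logarithm of the second bound is $O(n\log n)$. Hadamard's three circles theorem on the complex lines through $0$ therefore gives
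\begin{equation}\label{lelong}
\tfrac1n\log|g_j(z)|\le C_2(1+\log^+|z|)\qquad(|z|\le n^{1/\kappa}),
\end{equation}
with $C_2$ independent of $n$.

\emph{Passage to the limit.} By~\eqref{lelong}, the functions $\frac1n\log|S_n|$ are eventually uniformly bounded above on each compact subset of $\U$. By~\eqref{small}, they tend to $-\infty$ uniformly for $|z|\le r/2$. Since $\U$ is connected, (P1) shows that they tend to $-\infty$ on all of $\U$.

By (P1) again, we can pass to a subsequence along which each $\frac1n\log|g_j|$ either tends to $-\infty$ locally uniformly on $\C^d$, or converges almost everywhere to a psh function $\chi_j\not\equiv-\infty$ on $\C^d$. By~\eqref{normal}, the second case occurs for some $j$. Let $l$ be the largest such index. At a point $z\in\U$ with $|h_i(z)|\ge1$, the definition of $S_n$ gives
\[
|h_i|^{m}|g_l|\le\sum_{j<l}|g_j|+|h_i|^m\Big(|S_n|+\sum_{j>l}|h_i|^{mj}|g_j|\Big).
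\]
The last term decays faster than every exponential in $n$. We apply $\frac1n\log$ and use~\eqref{lelong} to obtain, for almost every such $z$,
\[
\tfrac1\ell\log^+|h_i(z)|+\chi_l(z)\le C_2(1+\log^+|z|).
\]
Almost everywhere on $\{|h_i|<1\}$, the same inequality follows directly from~\eqref{lelong}. Its left-hand side is psh and its right-hand side is continuous, so it holds everywhere on $\U$ by the sub-mean value inequality. Multiplying by $\ell$ completes the proof.
\end{proof}

\begin{cor}\label{cor:poly}
Assume that the noise is regular, and that $K$ is closable or $h$ is entire. Then $\U=\C^d$ and $h$ is a polynomial map.
\end{cor}
\begin{proof}
Suppose that $z_0\notin\U$, so that we are in the situation of Proposition~\ref{prop:cont}. By~\eqref{growth}, $\chi(z)\to-\infty$ as $z\in\U$ tends to a point of $\partial\U$. Hence the function equal to $\chi$ on $\U$ and to $-\infty$ elsewhere is psh. Restrict it to a complex line through $z_0$ and a point of $\U$ where $\chi$ is finite. By (P2), the complement of $\U$ in this line has length zero. Thus some circle in the line with center $z_0$ lies in $\U$, and $z_0$ is a limit of points $z\in\U$ of the line inside this circle.

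For such $z$ and $f\in\D$, the maximum principle for the entire function $\Ko f$ bounds $|Tf(h(z))|$ by the maximum of $|(Tf)\circ h|$ on the circle. Letting $Tf$ tend locally uniformly to the $i$-th coordinate function, we bound $|h_i(z)|$ by the maximum of $|h_i|$ on the circle. This contradicts $|h(z)|\to\infty$ as $z\to z_0$. Hence $\U=\C^d$.

The mean of $\chi$ over $\{|z|\le s\}$ is finite and nondecreasing in $s$. By~\eqref{growth}, the mean of $\log^+|h_i|$ over this ball is $O(\log s)$ as $s\to\infty$. Since $\log^+|h_i|$ is nonnegative and subharmonic, its maximum on $\{|z|\le s/2\}$ is also $O(\log s)$. By Liouville's theorem, $h_i$ is a polynomial.
\end{proof}

\subsection{Shifts outside the unit disc}\label{sec:outside}

For $|\gamma|>1$, the equation in~\eqref{right} has a unique bounded solution. This allows us to drop the assumptions on closability and on the noise.

\begin{prop}\label{prop:outside}
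If $|\gamma|\ge1$, then $h$ is the restriction of a polynomial map.
\end{prop}
\begin{proof}
A lower bound for $\gamma I-K$ persists under small changes of $\gamma$. By Lemma~\ref{le:right}, there is a closed disc $\varDelta\subset\{|\lambda|>1\}$ such that for $\lambda\in\varDelta$ and $u\in\hil$, the equation $\lambda f-\Ko f=u$ has a solution with $\|f\|_k\le C\|u\|_k$.

Fix $u$. Let $PF(x)=\int F(h(x)+y)\,d\rho(y)$, which is a contraction on the bounded Borel functions on $\X$ with the supremum norm. The series
\[
F_\lambda:=\sum_{j\ge0}\lambda^{-j-1}P^ju
\]
is holomorphic in $|\lambda|>1$ with values in this Banach space. It is the only bounded solution of $\lambda F-PF=u$. So for $\lambda\in\varDelta$, it is the restriction to $\X$ of an element of $\hil$ of norm at most $C$.

Let $s$ be so large that $\X_s=\X\cap\{|x|\le s\}$ contains a cube, and consider the continuous seminorm
\[
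e_n(F):=\inf_{p\in\Pol_n}\sup_{\X_s}|F-p| .
\]
The function $\log e_n(F_\lambda)$ is subharmonic in $\lambda$, because it is the logarithm of the norm of a holomorphic map into a quotient Banach space. Choose an annulus $1<r_1<|\lambda|<r_2$ that contains $\varDelta$, and a circle $|\lambda|=r_3$ in it that avoids $\varDelta$. We have $e_n(F_\lambda)\le C$ on the closed annulus, and $e_n(F_\lambda)\le Cn^{-c_0n}$ on $\varDelta$ by Lemma~\ref{le:basic}(ii). By (P3), $e_n(F_\lambda)\le Cn^{-\theta c_0n}$ on the circle. Since
\[
Pu=\frac1{2\pi\iu}\oint_{|\lambda|=r_3}\lambda F_\lambda\,d\lambda,
\]
there are $p_n\in\Pol_n$ with $\sup_{\X_s}|Pu-p_n|\le Cn^{-\theta c_0n}$. By (P4),
\[
|p_{n+1}(z)-p_n(z)|\le(C(1+|z|))^{n+1}n^{-\theta c_0n}.
\]
Hence $p_n$ converges to an entire function of finite order that agrees with $Pu$ on $\X_s$. By the identity theorem, this function does not depend on $s$. In view of Lemma~\ref{le:basic}(iii), we have shown that $F\circ h$ extends to an entire function of finite order whenever $F\in L^2(\R^d)$ has frequencies in $\{|\omega|\le r_0\}$.

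Choose a Schwartz function $\eta>0$ with frequencies in $\{|\omega|\le r_0/2\}$. For example, take $|\eta_0|^2*|\eta_0|^2$, where $\eta_0\ne0$ is a Schwartz function with sufficiently small frequencies. Let $G_j$ be the entire extension of $h_i^j\cdot(\eta\circ h)$. Then $G_0$ has no zero on $\X$, and $G_jG_0^{j-1}=G_1^j$ for all $j\ge1$. Comparing the multiplicities of the irreducible local factors and letting $j\to\infty$, we see that $G_1/G_0$ is entire. It extends $h_i$, and we denote it by $h_i$ again.

Finally, take $F(y)=e^{\iu r_0y_i/2}\eta(y)$. It follows that the zero-free entire function $e^{\iu r_0h_i/2}$ is a quotient of two entire functions of finite order, with denominator $G_0$. By Hadamard's factorization theorem, $h_i$ is a polynomial of uniformly bounded degree on each complex line through a fixed point of $\X$. Hence it is a polynomial.
\end{proof}

\subsection{Polynomial dynamics}\label{sec:real}

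The next proposition holds for arbitrary noise. Together with Corollary~\ref{cor:poly} and Proposition~\ref{prop:outside}, it completes the proof of Theorem~\ref{th:main}.

\begin{prop}\label{prop:real}
If $h$ is a polynomial map and $\gamma\notin\Lap(K)$, then $h$ is an invertible affine map.
\end{prop}
\begin{proof}
Since $\X$ has nonempty interior, $h$ has real coefficients and $\Ko f=(Tf)\circ h$ on all of $\R^d$. For $x\in\R^d$, put
\[
\beta(x):=\sup_{\|f\|_\D\le1}|\Ko f(x)|,\qquad\Theta(x):=\sum_{|\alpha|\ge1}|\partial^\alpha h(x)|^2 .
\]
The function $\beta$ is bounded and Lipschitz by Lemma~\ref{le:basic}(i).

Choose $u_0\in\hil$ with $Tu_0(0)=1$. Given $x$, let $u=u_0(\cdot-h(x))$ and $f=Ru$. We apply $T$ to Eq.~\eqref{right} and evaluate at $h(x)$ to obtain
\[
1=\bar\gamma\,\Ko f(x)-\int\Ko f(h(x)+y)\,d\rho(y).
\]
Since $\|f\|_\D$ is bounded independently of $x$, this gives
\begin{equation}\label{beta}
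\beta(x)+\int\beta(h(x)+y)\,d\rho(y)\ge c>0\qquad(x\in\R^d).
\end{equation}
In particular, $\beta\not\equiv0$. Each $\Ko f$ is constant on the real fibers of $h$ and vanishes at infinity. Therefore
\begin{equation}\label{fiber}
h\colon\R^d\to\R^d\text{ has a nonempty bounded fiber.}
\end{equation}
This excludes singular affine maps.

Next we show that, for each fixed $y\in\R^d$,
\begin{equation}\label{decay}
\Theta(x_j)\to\infty\quad\Longrightarrow\quad\beta(x_j+y)\to0 .
\end{equation}
The number $\Theta(x)^{1/2}$ is a norm of $h(x+\cdot)$ in a finite-dimensional space of polynomial maps modulo constants. Translation by $y$ is an automorphism of this space, so we may assume $y=0$. Suppose that $\|f\|_\D\le1$ and $|\Ko f(x)|\ge2\delta$. By the gradient bound, $h$ maps the real ball of radius $c\delta$ around $x$ into $\{|Tf|\ge\delta\}$. By the gradient and $L^2$ bounds for $Tf$, this set contains at most $C_\delta$ points at mutual distances at least one. The image of the ball is connected, so its diameter is bounded in terms of $\delta$. By the equivalence of norms, so is $\Theta(x)$. This proves~\eqref{decay}.

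Assume now that $h$ is not affine, so that the polynomial $\Theta\ge0$ is not constant. If $\Theta\circ h$ is not constant either, then $\Theta(x)$ and $\Theta(h(x))$ both tend to infinity along a generic ray. By~\eqref{decay} and dominated convergence, the left-hand side of~\eqref{beta} tends to zero along this ray, a contradiction.

So $\Theta\circ h$ is constant. Then each polynomial $(\partial^\alpha h)\circ h$ with $|\alpha|\ge1$ is bounded, hence constant. By Taylor's formula, the Jacobian matrix $\mathbf J$ of $h$ satisfies $\mathbf J(b+x)=\mathbf J(b'+x)$ for all $b,b'\in h(\R^d)$ and all $x$. The periods of a polynomial form a linear subspace, so $\mathbf J$ is invariant under translation by
\[
\mathcal W:=\operatorname{Span}\{b-b'\mid b,b'\in h(\R^d)\}.
\]
As $h$ is not affine, $\mathcal W\ne\R^d$. For $v\in\mathcal W$, the difference $h(x+v)-h(x)$ does not depend on $x$. It is additive and continuous in $v$, so it defines a linear map $\mathbf L\colon\mathcal W\to\mathcal W$. If $\mathbf L$ has a nonzero kernel, every nonempty fiber of $h$ contains a line. Otherwise $\mathbf L$ is onto, and every nonempty fiber meets every coset of $\mathcal W$. Both cases contradict~\eqref{fiber}.
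\end{proof}

\section{Affine Systems with Gaussian Noise}\label{sec:affine}

In this section, we prove Theorem~\ref{th:affine}. Clearly (ii) implies (i). By Theorem~\ref{th:main} and Proposition~\ref{prop:regular}, we may assume that $h(x)=\mathbf Ax+b$ with $\mathbf A$ invertible.

Put $\mathbf B=\mathbf A^\top$. The unitary map $f\mapsto\tilde f\sqrt w$ from $\hil$ onto $L^2(\R^d)$ transforms $\Ko$ into the operator $W\psi=U(m\psi)$ with domain $\{\psi\in L^2\mid m\psi\in L^2\}$, where
\[
(U\psi)(\mathbf B\omega)=|\det\mathbf A|^{-1/2}e^{\iu\omega\cdot b}\psi(\omega),\qquad m(\omega)=|\det\mathbf A|^{-1/2}e^{\omega^\top\mathbf Q\omega/4}.
\]
The operator $U$ is unitary and the domain of $W$ is dense. Thus $K$ is closable and $\overline K=\Ko^*$. If $\mathbf Q$ is negative or positive semidefinite, then $m$ or $1/m$ is bounded, respectively. Hence (iii) implies (ii).

Assume (i). Since the resolvent set is open, there is $\lambda\notin\varLambda(W)$ with $\lambda\ne0$. Define
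\[
a_j(\omega):=|\lambda|^{-j}\prod_{i=0}^{j-1}m(\mathbf B^i\omega),\qquad a_0=1 .
\]
Let $L\ge1$, suppose that $\omega,\mathbf B\omega,\dots,\mathbf B^{L-1}\omega$ are distinct, and let $\psi$ be the $L^2$-normalized indicator function of a small ball around $\omega$. With $Z\psi:=U(\psi/m)$, we have the telescoping identities
\begin{align*}
(\lambda I-W)\sum_{j=0}^{L-1}\lambda^{-j}W^j\psi&=\lambda(\psi-\lambda^{-L}W^L\psi),\\
(\bar\lambda I-W^*)\sum_{j=1}^{L}\bar\lambda^jZ^j\psi&=\bar\lambda(\bar\lambda^LZ^L\psi-\psi).
\end{align*}
In each sum the terms have disjoint supports. Both operators on the left are bounded below, so shrinking the ball gives
\begin{equation}\label{shift}
\sum_{j=0}^{L-1}a_j^2\le C_3(1+a_L^2),\qquad\sum_{j=1}^{L}a_j^{-2}\le C_3(1+a_L^{-2}),
\end{equation}
with $C_3$ independent of $L$ and $\omega$. If $\mathbf B^j\ne\mathbf I$ for $0<j<L$, then the admissible $\omega$ are dense, and~\eqref{shift} holds for all $\omega$ by continuity.

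Suppose first that $\mathbf B$ has finite order $L$. Then $|\det\mathbf A|=1$, and the terms $|\mathbf B^{i+1}\omega|^2-|\mathbf B^i\omega|^2$ in the exponent of $a_L$ cancel. Hence $a_L\le|\lambda|^{-L}$. This and~\eqref{shift} show that $a_1$ is bounded.

Otherwise, choose $L>\max(2C_3,1)$. If $a_L(\omega)=1$ for some $\omega$, then adding the inequalities~\eqref{shift} and using $a_j^2+a_j^{-2}\ge2$ gives $2L\le4C_3$, which is false. As $\R^d$ is connected, either $a_L<1$ everywhere or $a_L>1$ everywhere. By~\eqref{shift}, $a_1$ is bounded in the first case and $1/a_1$ is bounded in the second.

In all cases $m$ or $1/m$ is bounded, so $\mathbf Q$ is semidefinite. This proves Theorem~\ref{th:affine}. \qed

\section{Connection to Existing Results and Methods}\label{sec:related}

\subsection{Rigidity theorems}

\citet{cms03} proved that bounded composition operators on the Fock space have affine symbols. The result closest to ours is that of \citet{iis22}, who proved the same for a large class of translation-invariant entire kernels, including some of infinite order. The Gaussian case is also treated by \citet{gonzalez21} and \citet{colbrook26}, and \citet{ishikawa23,ishikawa26} obtained rigidity in general spaces of entire functions from periodic points. These rigidity theorems assume boundedness and concern systems without noise. For the kernels~\eqref{kernel}, Theorem~\ref{th:main} weakens boundedness to the existence of one resolvent point, and its part (c) shows that no additive noise makes the operator of a nonlinear map bounded.

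Non-affine symbols with densely defined composition operators were known on the Fock space \citep{stochel15}. Remark~\ref{rem:closable} gives a real one for the Gaussian kernel. Negative semidefiniteness of $\mathbf Q$ in Theorem~\ref{th:affine} is the discrete-time form of the sufficient condition for invariance found by \citet{philipp24}.

Several of our tools are adapted from other work. Continuing the symbol holomorphically and representing derivatives by polynomials in $L^2(w)$ go back to \citet{iis22}. Proposition~\ref{prop:growth} uses the auxiliary function method of transcendence theory, in the spirit of the algebraization criteria of \citet{bost01}, and inequality~\eqref{growth} is modeled on Kodaira's lemma for big divisors \citep{lazarsfeld04}. The use of polynomial approximation in Proposition~\ref{prop:outside} follows the theory of separately analytic functions \citep{siciak69}. The test vectors in Section~\ref{sec:affine} are the standard ones for weighted shifts.

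\subsection{Numerical methods}

The convergence analysis of the shift-invert Arnoldi method in \citet{hashimoto20} starts from a shift $\gamma\notin\varLambda(K)$. Their two nonlinear synthetic examples use the Gaussian kernel and Gaussian noise, with $h(x)=0.99x\cos(0.1x)$ and with a cubic map in delay coordinates. By Theorem~\ref{th:main}, no such shift exists for these systems, whatever domain is chosen for $K$. The finite matrices of the algorithm can still be computed, but their observed stability needs a different explanation.

The theorem also affects methods that accept a spectral value when its RKHS residual is small, such as those of \citet{boulle25}. For points $\tilde x_1,\tilde x_2,\ldots\in\X$, the best residual from the first $S$ points is
\[
r_S(\gamma):=\min\big\{\|(\gamma I-K)v\|_k\ \big|\ v\in\operatorname{Span}\{\phi(\tilde x_1),\dots,\phi(\tilde x_S)\},\ \|v\|_k=1\big\}.
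\]

\begin{cor}
Assume that $h$ is entire and not affine, the noise is regular, and the points $\tilde x_j$ are dense in $\X$. Then $r_S\to0$ locally uniformly on $\C$ as $S\to\infty$.
\end{cor}
\begin{proof}
The map $x\mapsto(\phi(x),K\phi(x))$ is continuous, so Theorem~\ref{th:main}(b) gives $r_S(\gamma)\to0$ for each $\gamma$. The functions $r_S$ are $1$-Lipschitz, so the convergence is locally uniform.
\end{proof}

For example, for the logistic or H\'enon map with the Gaussian kernel and densely sampled initial points, every complex number passes every fixed residual test once there are enough data. This does not conflict with convergence theorems for such methods, since the set they approximate is $\C$.

\section{Conclusion and Future Work}\label{sec:conclusion}

We showed that in the Gaussian RKHS, under regular noise, the Perron-Frobenius operator of a non-affine system has no extension with a resolvent. For Gaussian noise, we determined exactly when its closure has one.

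Two cases remain open. For noise that is not regular, Theorem~\ref{th:main} covers only $|\gamma|\ge1$. If $K$ is not closable and $h$ is not entire, every extension has spectrum $\C$, but we have not shown that the points of the open unit disc are approximate eigenvalues. Our results do not apply to kernels of finite smoothness such as the Laplacian kernel, and they do not exclude meaningful individual eigenfunctions or accurate forecasts. They do show that a resolvent-based analysis of these nonlinear systems needs a different function space.

\appendix

\section{Proofs}\label{ap:proofs}

\subsection*{Proof of Lemma~\ref{le:basic}}

Translations and $T$ multiply $\tilde f$ by functions of modulus one and at most one, respectively. The other statements in (i) follow from the Cauchy-Schwarz inequality, the Riemann-Lebesgue lemma, and Plancherel's theorem with $w\le C$.

For (ii), we have $|f(z)|^2\le\|f\|_k^2\int e^{2|\omega||z|}w\,d\omega$ and $2|\omega||z|\le\frac12|\omega|^{1+\epsilon}+C|z|^{1+1/\epsilon}$. This gives the growth bound for any $\kappa>1+1/\epsilon$. Parseval's identity on the unit torus then bounds $\|\pi_nf\|_{\mathrm c}$. By Cauchy's estimate on the ball of radius $n^{1/\kappa}$, the homogeneous part of $f$ of degree $j$ is bounded by $Ce^n(|z|n^{-1/\kappa})^j\|f\|_k$. Summing over $j>n$ gives the last estimate with $c_0=1/(2\kappa)$.

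For (iii), choose $r_0$ such that $w\ge c$ and $|\hat\rho|\ge1/2$ on $\{|\omega|\le r_0\}$. If $F(x)=\int e^{\iu\omega\cdot x}\hat F(\omega)\,d\omega$, take $\tilde u=\hat F/(\hat\rho w)$ on this ball and $\tilde u=0$ elsewhere. \qed

\subsection*{Proof of Lemma~\ref{le:poly}}

Let $a_n$ be the Taylor polynomial of degree $n$ of $\arcsin$, and put
\[
\tau(s):=n^4a_n(\sin(n^{-4}s)).
\]
The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. Hence $|\tau|\le2n^4$ on $\R$, and $|\tau(s)-s|\le C^nn^{-4n}$ on any fixed compact subset of $\C$. Also, $\tau$ is a trigonometric polynomial with frequencies of modulus at most $n^{-3}$.

Fix a Schwartz function $\eta$ with $\eta(0)=1$ and frequencies in $\{|\omega|\le r_0/2\}$. For $p\in\Pol_n$, set
\[
F(z):=p(\tau(z_1),\dots,\tau(z_d))\,\eta(n^{-4n}z).
\]
The frequencies of $F$ have modulus at most $n^{-2}+r_0/2\le r_0$. Moreover,
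\[
\|F\|_{L^2}\le C^nn^{(4+2d)n}\|p\|_{\mathrm c},\qquad\sup_{\mathcal E}|F-p|\le C^nn^{-4n}\|p\|_{\mathrm c}.
\]
We let $J_np$ be the solution $u$ of $Tu=F$ given by Lemma~\ref{le:basic}(iii). \qed

\subsection*{Proof of Proposition~\ref{prop:regular}}

For zero noise, take $q=p$. From now on, $w$ is the standard normal density, and the estimates hold for all $n\ge1$.

(i) Let $\xi$ have law $\rho$, and for $m\ge1$ define $q_m\in\Pol_m$ by
\[
q_m(\omega):=\mathbb E\Big[\mathbf 1_{\{|\xi|\le\sqrt m/(2e^2)\}}\sum_{j<m}\frac{(\iu\omega\cdot\xi)^j}{j!}\Big].
\]
The Taylor remainder of $e^{\iu\omega\cdot\xi}$ is at most $|\omega\cdot\xi|^m/m!$. Its norm in $L^4(w)$ is at most $(2\sqrt m|\xi|)^m/m!$, which is at most $e^{-m}$ on the indicated event. The complementary event has probability at most $Ce^{-cm}$. Hence $\|\hat\rho-q_m\|_{L^4(w)}\le Ce^{-cm}$. Gaussian hypercontractivity gives $\|p\|_{L^4(w)}\le C^n\|p\|_w$ for $p\in\Pol_n$ \citep{janson97}. Therefore
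\begin{equation}\label{upper}
\|p\hat\rho-pq_m\|_w\le C^ne^{-cm}\|p\|_w .
\end{equation}

It remains to bound $\|p\|_w$ by $\|p\hat\rho\|_w$. We use Cartan's minimum modulus theorem \citep[Chapter~I, \S8]{levin80} in the following form. If $F$ is entire, $F(0)=1$, and $|F|\le e^t$ on $\{|\zeta|\le2es\}$, then $|F|\ge e^{-Ct}$ on $[0,s]$ outside a set of length at most $s/4$, where $C$ is absolute.

For a unit vector $\theta\in\R^d$, the function $\zeta\mapsto\hat\rho(\zeta\theta)$ is entire and bounded by $Ce^{C|\zeta|^2}$, uniformly in $\theta$. So there is a set $\mathcal E_\theta\subseteq[\sqrt n/2,\sqrt n]$ of length at least $\sqrt n/4$ on which $|\hat\rho(s\theta)|\ge e^{-Cn}$. Let $\mu_\theta$ be the root mean square of $|p(s\theta)|$ over $\mathcal E_\theta$. Then $|p(s\theta)|\le2\mu_\theta$ on a subset of length at least $\sqrt n/8$. This subset contains $n+1$ points at mutual distances at least $1/(9\sqrt n)$. Lagrange interpolation at these points gives
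\[
|p(s\theta)|\le C^n(1+s/\sqrt n)^n\mu_\theta\le C^ne^{s\sqrt n}\mu_\theta\qquad(s\ge0).
\]
Consequently,
\[
\int_0^\infty|p(s\theta)|^2e^{-s^2/2}s^{d-1}ds\le C^n\mu_\theta^2\le C^n\int_{\mathcal E_\theta}|(p\hat\rho)(s\theta)|^2e^{-s^2/2}s^{d-1}ds .
\]
We enlarge the last integral to $(0,\infty)$ and integrate over $\theta$ to obtain $\|p\|_w\le C^n\|p\hat\rho\|_w$. Regularity follows from~\eqref{upper} with $m=(M-1)n$ and $M$ large.

(ii) Equip $\Pol_n$ with the inner product of $L^2(|\hat\rho|^2w)$. The Ornstein-Uhlenbeck operator $O=-\Delta+\omega\cdot\nabla$ preserves $\Pol_n$. Integration by parts gives $O=G+E$ on $\Pol_n$, where
\[
\langle Gp,q\rangle=\int\nabla p\cdot\overline{\nabla q}\,|\hat\rho|^2w\,d\omega,\qquad\langle Ep,q\rangle=\int(\nabla p\cdot\nabla|\hat\rho|^2)\,\bar q\,w\,d\omega .
\]
The operator $G$ is positive semidefinite, and the assumption on $\hat\rho$ gives $\|E\|\le C\|G\|^{1/2}$.

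We now argue as for matrices with real spectrum, following the idea of \citet{kahan73}. With respect to the orthogonal subspaces $\Pol_j\ominus\Pol_{j-1}$, $0\le j\le n$, the operator $O$ is block upper triangular with diagonal blocks $jI$. Its strictly upper part equals that of $O-O^*=E-E^*$. Each of the $n+1$ block rows of this part has norm at most $2\|E\|$. Hence
\[
\|G\|\le\|O\|+\|E\|\le n+C\sqrt n\,\|G\|^{1/2},
\]
so $\|G\|\le Cn$. It follows that $\|\nabla(p\hat\rho)\|_w^2\le Cn\|p\hat\rho\|_w^2$. The Hermite expansion gives $\inf_{q\in\Pol_m}\|F-q\|_w^2\le\|\nabla F\|_w^2/(m+1)$. We apply this with $F=p\hat\rho$ and $m=Mn$, where $M\ge C/\delta^2$. \qed

\begin{thebibliography}{99}

\bibitem[Bost(2001)]{bost01}
J.-B. Bost. Algebraic leaves of algebraic foliations over number fields. \emph{Publications Math\'ematiques de l'IH\'ES}, 93:161--221, 2001.

\bibitem[Boull\'e et~al.(2025)]{boulle25}
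N.~Boull\'e, M.~J. Colbrook, and G.~Conradie. Convergent methods for Koopman operators on reproducing kernel Hilbert spaces. arXiv:2506.15782, 2025.

\bibitem[Carswell et~al.(2003)]{cms03}
B.~J. Carswell, B.~D. MacCluer, and A.~Schuster. Composition operators on the Fock space. \emph{Acta Scientiarum Mathematicarum}, 69:871--887, 2003.

\bibitem[Colbrook et~al.(2026)]{colbrook26}
M.~Colbrook, R.~Moldenhauer, F.~M. Philipp, M.~Schaller, and K.~Worthmann. Koopman operators on function spaces: invariance, compactness, and self-adjointness. arXiv:2611.38208, 2026.

\bibitem[Gonzalez et~al.(2021)]{gonzalez21}
E.~Gonzalez, M.~Abudia, M.~Jury, R.~Kamalapurkar, and J.~A. Rosenfeld. The kernel perspective on dynamic mode decomposition. arXiv:2106.00106, 2021.

\bibitem[Hashimoto et~al.(2020)]{hashimoto20}
Y.~Hashimoto, I.~Ishikawa, M.~Ikeda, Y.~Matsuo, and Y.~Kawahara. Krylov subspace method for nonlinear dynamical systems with random noise. \emph{Journal of Machine Learning Research}, 21, 2020. arXiv:1909.03634.

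\bibitem[H\"ormander(1994)]{hormander94}
L.~H\"ormander. \emph{Notions of Convexity}. Birkh\"auser, 1994.

\bibitem[Ikeda et~al.(2022)]{iis22}
M.~Ikeda, I.~Ishikawa, and Y.~Sawano. Boundedness of composition operators on reproducing kernel Hilbert spaces with analytic positive definite functions. \emph{Journal of Mathematical Analysis and Applications}, 511(1):126048, 2022.

\bibitem[Ishikawa(2023)]{ishikawa23}
I.~Ishikawa. Bounded composition operators on functional quasi-Banach spaces and stability of dynamical systems. \emph{Advances in Mathematics}, 424:109048, 2023.

\bibitem[Ishikawa(2026)]{ishikawa26}
I.~Ishikawa. Dynamical rigidity for weighted composition operators on holomorphic function spaces. arXiv:2604.03965, 2026.

\bibitem[Janson(1997)]{janson97}
S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem[Kahan(1973)]{kahan73}
W.~Kahan. Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$. \emph{Proceedings of the American Mathematical Society}, 39:235--241, 1973.

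\bibitem[Kawahara(2016)]{kawahara16}
Y.~Kawahara. Dynamic mode decomposition with reproducing kernels for Koopman spectral analysis. In \emph{Advances in Neural Information Processing Systems 29}, pages 911--919, 2016.

\bibitem[Klus et~al.(2020)]{klus20}
S.~Klus, I.~Schuster, and K.~Muandet. Eigendecompositions of transfer operators in reproducing kernel Hilbert spaces. \emph{Journal of Nonlinear Science}, 30:283--315, 2020.

\bibitem[Lazarsfeld(2004)]{lazarsfeld04}
R.~Lazarsfeld. \emph{Positivity in Algebraic Geometry I}. Springer, 2004.

\bibitem[Levin(1980)]{levin80}
B.~Ya. Levin. \emph{Distribution of Zeros of Entire Functions}. American Mathematical Society, revised edition, 1980.

\bibitem[Philipp et~al.(2024)]{philipp24}
F.~Philipp, M.~Schaller, K.~Worthmann, S.~Peitz, and F.~N\"uske. Invariance of Gaussian RKHSs under Koopman operators of stochastic differential equations with constant matrix coefficients. arXiv:2405.14429, 2024.

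\bibitem[Ransford(1995)]{ransford95}
T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem[Siciak(1969)]{siciak69}
J.~Siciak. Separately analytic functions and envelopes of holomorphy of some lower dimensional subsets of $\C^n$. \emph{Annales Polonici Mathematici}, 22:145--171, 1969.

\bibitem[Stochel and Stochel(2015)]{stochel15}
J.~Stochel and J.~B. Stochel. Composition operators on Hilbert spaces of entire functions with analytic symbols. arXiv:1503.03692, 2015.

\end{thebibliography}

\end{document}
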